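# Sufficient Matrices: Eigenvalues, Handicap and Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to absolute constant factors, how close to the negative real axis the eigenvalues of a sufficient matrix with a given handicap can lie. We prove that the smallest possible angle between this axis and a nonzero eigenvalue of an $n\times n$ $\mathcal P_*(\kappa)$-matrix is of order $\max\{1/n,(1+\kappa)^{-1/4}\}$. The first term is Kellogg's classical bound. The second is independent of the dimension and improves the order $\kappa^{-1/2}$ implied by known norm estimates. We derive it from a scaling theorem: the Cayley transform of a $\mathcal P_*(\kappa)$-matrix is diagonally similar to a matrix of spectral norm less than $10(1+4\kappa)^{1/4}$. The matching examples are cyclic relatives of Csizmadia's matrix. Their handicap is of order $n^4$, and no diagonal rescaling lowers this order. Finally, we find the exact rate at which eigenvalues can enter the left half-plane as $\kappa$ grows from zero, for every size $n\ge3$ that is not a power of two.

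**Keywords** Sufficient matrices · $\mathcal P_*(\kappa)$-matrices · Eigenvalue location · Cayley transform · Linear complementarity problems

## 1 Introduction

Sufficient matrices were introduced by Cottle, Pang and Venkateswaran [3] in the study of linear complementarity problems (LCPs). Väliaho [17] showed that they are exactly the matrices belonging to one of the classes $\mathcal P_*(\kappa)$ of Kojima et al. [13]. The least admissible $\kappa$, the handicap, enters the iteration bounds of interior point algorithms (IPAs).

The classes $\mathcal P_*(\kappa)$ lie between the positive semidefinite (PSD) matrices and the $\mathcal P_0$-matrices, and the location of the eigenvalues is classical at both ends. A PSD matrix has no eigenvalue in the open left half-plane. Kellogg [12] proved that every nonzero eigenvalue of an $n\times n$ $\mathcal P_0$-matrix makes an angle of at least $\pi/n$ with the negative real axis. We ask what happens in between: *how small can this angle be when the handicap is at most $\kappa$?* To our knowledge, this question has not been studied.

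Our motivation is the paper of E.-Nagy, Illés, Povh, Varga and Žerovnik [6]. They collected fifteen rules for generating sufficient matrices, and remarked that the available constructions give little control over the handicap. They also determined the exponentially large handicap of Csizmadia's matrix, first estimated in [4]. However, all eigenvalues of Csizmadia's matrix equal 1. Moreover, we will see that the rules, started from PSD matrices, sufficient rank-one matrices or triangular $\mathcal P$-matrices, never produce an eigenvalue with negative real part. It is therefore natural to ask what such an eigenvalue costs in handicap, and how to generate matrices that have one.

The closest earlier estimate is due to Ma, Végh and Vladu [14, Theorem 1.1]. For a matrix $M$ of handicap $\kappa$, they proved that the supremum of $\|(I+DMD)^{-1}\|$ over positive diagonal matrices $D$ equals $(1+2\kappa)/\sqrt{1+4\kappa}$. Taking $D$ to be a multiple of the identity gives a lower bound of order $\kappa^{-1/2}$ on the angle. Since their formula is exact, a better exponent cannot come from a better estimate of this norm.

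Let $\alpha_n(\kappa)$ be the infimum of the angle over all nonzero eigenvalues of $n\times n$ $\mathcal P_*(\kappa)$-matrices. We prove that for all $n\ge1$ and $\kappa\ge0$,

$$
\max\left\{\frac{\pi}{n},\ \frac{1}{5(1+4\kappa)^{1/4}}\right\}\ \le\ \alpha_n(\kappa)\ \le\ \max\left\{\frac{2\pi}{n},\ \frac{6}{(1+4\kappa)^{1/4}}\right\}. \tag{1}
$$

The main work is the dimension-free lower bound. We obtain it by showing that a suitable diagonal similarity brings the spectral norm of $(I-M)(I+M)^{-1}$ below $10(1+4\kappa)^{1/4}$. Diagonal similarities also appear in [14], where a theorem of Rump is used to bound the individual entries of $(I+M)^{-1}$ by a constant. For the spectral norm, that gives a bound of order $n$.

The lower bound in (1) can also be read as a bound on the optimized handicap of E.-Nagy and Végh [7], which is the infimum of the handicap over all diagonal rescalings. A single eigenvalue at angle $\alpha$ forces $1+4\kappa\ge(5\alpha)^{-4}$ after every rescaling.

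The paper has the following structure. Section 2 contains the definitions and two facts about the Cayley transform. In Sect. 3, we examine the known construction rules and give the matrices behind the upper bound in (1). Section 4 proves the scaling theorem and (1). In Sect. 5, we derive two spectral tests suited to small handicap. The best constant in the second is the value of an isoperimetric problem for polygons.

**Notation** Vectors are written in boldface, and $\circ$ is the componentwise product. Absolute values and positive parts $s_+=\max\{s,0\}$ are applied to vectors componentwise. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. The principal submatrix of $A$ with index set $\mathcal J$ is $A_{\mathcal J\mathcal J}$. Matrices are real unless stated otherwise, $i$ is the imaginary unit, and $\mathbb E$ denotes expectation. We abbreviate $K=1+4\kappa$.

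## 2 Matrix Classes

A square matrix is a $\mathcal P$-matrix ($\mathcal P_0$-matrix) if its principal minors are positive (nonnegative). It is PSD if $\mathbf x^TM\mathbf x\ge0$ for all real $\mathbf x$; symmetry is not assumed.

**Definition 2.1** Let $\kappa\ge0$. A matrix $M\in\mathbb R^{n\times n}$ belongs to $\mathcal P_*(\kappa)$ if

$$
\mathbf x^TM\mathbf x+4\kappa\sum_{j=1}^n\big(x_j(M\mathbf x)_j\big)_+\ge0\qquad\text{for all }\mathbf x\in\mathbb R^n. \tag{2}
$$

The least such $\kappa$ is the *handicap* $\widehat\kappa(M)$.

Thus (2) gives weight $K$ to the positive products $x_j(M\mathbf x)_j$ and weight 1 to the others. It follows directly that $\mathcal P_*(\kappa)$ is closed under forming block diagonal matrices, and under $M\mapsto WMW$ for positive diagonal $W$. Every $\mathcal P_*(\kappa)$-matrix is a $\mathcal P_0$-matrix [13].

**Definition 2.2** For a complex number $\lambda\neq0$, let $\alpha(\lambda)=|\arg(-\lambda)|\in[0,\pi]$. Let $\alpha_n(\kappa)$ be the infimum of $\alpha(\lambda)$ over the nonzero eigenvalues of all $n\times n$ matrices in $\mathcal P_*(\kappa)$.

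**Theorem 2.1** (Kellogg [12]) *If $\lambda\ne0$ is an eigenvalue of an $n\times n$ $\mathcal P_0$-matrix, then $\alpha(\lambda)\ge\pi/n$.*

### 2.1 The Cayley Transform

If $M\in\mathcal P_*(\kappa)$, then $M\mathbf x=-\mathbf x$ and (2) imply $\mathbf x=\mathbf 0$. Hence the *Cayley transform*

$$
C=(I-M)(I+M)^{-1}
$$

exists. It maps $\mathbf x+M\mathbf x$ to $\mathbf x-M\mathbf x$. Rump [15] used this transform to characterize $\mathcal P$-matrices. We need the following quantitative property.

**Definition 2.3** Let $R>0$. A matrix $C\in\mathbb R^{n\times n}$ is *$R$-regular* if

$$
\|C\mathbf a\|\le R\,\Big\|\big(|\mathbf a|-\tfrac12|C\mathbf a|\big)_+\Big\|\qquad\text{for all }\mathbf a\in\mathbb R^n. \tag{3}
$$

**Lemma 2.1** *The Cayley transform of a $\mathcal P_*(\kappa)$-matrix is $2\sqrt K$-regular.*

*Proof* Let $\mathbf x=(I+M)^{-1}\mathbf a$, $\mathbf b=C\mathbf a$ and $\mathbf f=(|\mathbf a|-\frac12|\mathbf b|)_+$. From $|a_j|\le f_j+\frac12|b_j|$ we get

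$$
4x_j(M\mathbf x)_j=a_j^2-b_j^2\le2f_j^2-\tfrac12b_j^2 .
$$

Multiply these inequalities by the weights $K$ or 1 from (2) and add them. The result implies $0\le2K\|\mathbf f\|^2-\frac12\|\mathbf b\|^2$. □

The next argument parallels the proof in [14] that the handicap is invariant under transposition.

**Lemma 2.2** *If $C$ is $R$-regular, then so is $C^T$.*

*Proof* Let $\mathcal E$ be the set of diagonal matrices with entries in $[-\frac12,\frac12]$. For every $\mathbf a$,

$$
\Big\|\big(|\mathbf a|-\tfrac12|C\mathbf a|\big)_+\Big\|=\min_{E\in\mathcal E}\|(I-EC)\mathbf a\| .
$$

Under (3), the equation $(I-EC)\mathbf a=\mathbf 0$ gives $C\mathbf a=\mathbf 0$, and then $\mathbf a=\mathbf 0$. Therefore (3) holds if and only if, for all $E\in\mathcal E$, the matrix $I-EC$ is nonsingular and $\|C(I-EC)^{-1}\|\le R$. This condition passes to $C^T$, because $\det(I-EC)=\det(I-EC^T)$ and

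$$
C(I-EC)^{-1}=(I-CE)^{-1}C=\big(C^T(I-EC^T)^{-1}\big)^T. \qquad\square
$$

## 3 Eigenvalues and Construction of Sufficient Matrices

In this section, we first explain why a new construction is needed. Then we give matrices of polynomial handicap with eigenvalues close to the negative real axis.

### 3.1 The Known Construction Rules

Following [4], let $\mathcal H$ be the class of matrices $M$ such that $DM$ is PSD for some positive diagonal matrix $D$. We call $D$ a *multiplier* of $M$. The rules are numbered as in [6, Sect. 3]. Rules 10, 12 and 14 are derived there as combinations of the others, and we understand them in that sense.

**Lemma 3.1** *The class $\mathcal H$ contains the PSD matrices, the sufficient rank-one matrices and the triangular $\mathcal P$-matrices, and it is closed under rules 1–15. No matrix in $\mathcal H$ has an eigenvalue with negative real part.*

*Proof* A PSD matrix has the multiplier $I$, which also covers PSD gluing (rule 13). For a sufficient matrix $\mathbf u\mathbf v^T$ of rank one (rule 4), take $D_{jj}=v_j/u_j$, or $D_{jj}=1$ if $u_j=v_j=0$.

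As observed in [7], triangular $\mathcal P$-matrices (rule 15) belong to $\mathcal H$. Indeed, in the lower triangular case let $D_{jj}=\varepsilon^{2j}$. Then $D^{1/2}MD^{-1/2}$ tends to a positive diagonal matrix as $\varepsilon\to0$. The upper triangular case follows by reversing the indices.

Now let $D$ be a multiplier of $M$.

- For principal submatrices, rearrangements and block diagonal matrices (rules 1, 2, 6), apply the same operation to the multipliers.
- Principal pivoting (rule 3) preserves the set of vectors $\mathbf x\circ M\mathbf x$, and shifting (rule 8) can only increase their entries. Hence $D$ remains a multiplier.
- The scaled matrix $PMQ$ (rules 5, 11) has the multiplier $QDP^{-1}$.
- After blowing or duplication (rules 7, 9), the matrix $\operatorname{diag}(D,D)$ is a multiplier.

Finally, $M\mathbf z=\lambda\mathbf z$ gives $(\operatorname{Re}\lambda)\,\mathbf z^*D\mathbf z=\operatorname{Re}(\mathbf z^*DM\mathbf z)\ge0$. □

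### 3.2 A Cyclic Relative of Csizmadia's Matrix

Csizmadia's matrix can be written as $(I-2N)(I-N)^{-1}$, where $N$ is the nilpotent lower shift. We keep the form of a quotient, but use cyclic shifts running in opposite directions. For $n\ge3$, define the orthogonal matrix $S$ by $S\mathbf u=(-u_n,u_1,\dots,u_{n-1})^T$, and let

$$
M_n=(I-\gamma S)(I-\gamma S^T)^{-1},\qquad \gamma=\cos\frac\pi n .
$$

Quotients of this kind, with stochastic matrices in place of $S$ and $S^T$, arise from discounted games [11]. Hansen and Ibsen-Jensen [10] proved that their worst-case handicap is of order $n/(1-\gamma)^2$. Their upper bound uses one coordinate where $|u_j|$ is largest. By using all local extrema, we remove the factor $n$ for our matrices, as the sharp exponent requires.

**Lemma 3.2** *The matrix $M_n$ is sufficient, $1+4\widehat\kappa(M_n)\le(2n/\pi)^4$, and $-e^{2\pi i/n}$ is an eigenvalue of $M_n$.*

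*Proof* Write $\mathbf x\neq\mathbf 0$ as $(I-\gamma S^T)\mathbf u$, and let $\mathbf y=M_n\mathbf x$. Extend $\mathbf u$ to all integer indices by $u_{j+n}=-u_j$, and extend $\mathbf x$ and $\mathbf y$ likewise. Then

$$
x_j=u_j-\gamma u_{j+1},\qquad y_j=u_j-\gamma u_{j-1}.
$$

The products $x_jy_j$ have period $n$, so we may check (2) with all sums taken over the residues modulo $2n$.

Since $-x_jy_j\le\frac14(x_j-y_j)^2=\frac14\gamma^2(u_{j+1}-u_{j-1})^2$, we have

$$
\sum_j(-x_jy_j)_+\le\gamma^2\sum_j(u_{j+1}-u_j)^2. \tag{4}
$$

The sequence $(u_j)$ is not constant. Cut the cycle of length $2n$ into arcs on which it is alternately nondecreasing and nonincreasing. Each arc joins a local maximum $u_k$ to a local minimum $u_l$. Its contribution to $\sum_j(u_{j+1}-u_j)^2$ is at most

$$
(u_k-u_l)^2\le2(u_k)_+^2+2(-u_l)_+^2 .
$$

If $u_k>0$, then $x_k$ and $y_k$ are both at least $(1-\gamma)u_k$. If $u_l<0$, then $x_l$ and $y_l$ are both at most $(1-\gamma)u_l$. Each endpoint belongs to two arcs, so

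$$
\sum_j(u_{j+1}-u_j)^2\le\frac4{(1-\gamma)^2}\sum_j(x_jy_j)_+. \tag{5}
$$

As $\gamma\ge\frac12$, inequalities (4) and (5) give $1+4\widehat\kappa(M_n)\le4\gamma^2/(1-\gamma)^2$. The stated bound follows from $(1-\gamma)/\gamma=\sec(\pi/n)-1\ge\pi^2/(2n^2)$.

For the eigenvalue, let $\zeta=e^{\pi i/n}$ and $u_j=\zeta^{-j}$. Then $S\mathbf u=\zeta\mathbf u$ and $S^T\mathbf u=\bar\zeta\mathbf u$. Since $1-\gamma\zeta=-i\zeta\sin(\pi/n)$, the corresponding eigenvalue of $M_n$ is $(1-\gamma\zeta)/(1-\gamma\bar\zeta)=-\zeta^2$. □

## 4 The Eigenvalue-Free Sector

We now show that the exponent 4 in Lemma 3.2 cannot be lowered by any other construction. For a square matrix $C$, let

$$
t(C)=\inf\big\{\|DCD^{-1}\|: D\text{ is positive diagonal}\big\}.
$$

This is Doyle's scaling bound [5], and it is at least the spectral radius of $C$. For complex vectors $\mathbf a$ and $\mathbf b$, define the *cost*

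$$
\sigma(\mathbf a,\mathbf b)=\sum_{j:\,a_j\ne0}\frac{|a_j|^3}{|b_j|},
$$

which is infinite if $b_j=0\neq a_j$ for some $j$. The cost will estimate the squared norm on the right of (3) for a random real combination of $\operatorname{Re}\mathbf a$ and $\operatorname{Im}\mathbf a$.

The proof compares two bounds on a bilinear expression. In Sect. 4.1, we find vectors of cost 1 for $C$ and for $C^T$ on which it is at least $t(C)^2/7$. In Sect. 4.2, we show that it is at most $\sqrt{12\pi}\,R$ whenever $C$ is $R$-regular.

### 4.1 Vectors of Small Cost

The first lemma provides weights that work for $C$ and $C^T$ simultaneously. The convexity used in its proof is standard; compare [16].

**Lemma 4.1** *Let $C\in\mathbb R^{n\times n}$ with $t=t(C)>0$. There are a nonempty index set $\mathcal J$ and positive numbers $w_j$, $j\in\mathcal J$, with sum 1, such that both $B=C_{\mathcal J\mathcal J}$ and $B=C_{\mathcal J\mathcal J}^T$ satisfy*

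$$
\|PBQ^{-1}\|\ge t\prod_{j\in\mathcal J}\left(\frac{P_{jj}}{Q_{jj}}\right)^{w_j}\quad\text{for all positive diagonal }P,Q. \tag{6}
$$

*Proof* Let $A(\mathbf u,\mathbf v)=e^UCe^{-V}$, where $U=\operatorname{diag}(\mathbf u)$ and $V=\operatorname{diag}(\mathbf v)$. Denote by $A_0$, $A_1$ and $A_{1/2}$ its values at two points and at their midpoint. Conjugation by $e^{(V_1-V_0)/2}$ turns $A_{1/2}^TA_{1/2}$ into $A_0^TA_1$. Hence $\|A_{1/2}\|^2\le\|A_0\|\|A_1\|$, and the continuous function $\log\|A(\mathbf u,\mathbf v)\|$ is convex.

It follows that $\mathcal K=\{\mathbf u-\mathbf v:\|A(\mathbf u,\mathbf v)\|\le1\}$ is a nonempty convex set. It contains no point whose coordinates all exceed $-\log t$, since such a point would give

$$
\|e^VCe^{-V}\|\le\max_je^{v_j-u_j}<t.
$$

By the separation theorem, there is a vector $\mathbf w\ge\mathbf 0$ with coordinate sum 1 such that $\mathbf w^T\mathbf h\le-\log t$ for all $\mathbf h\in\mathcal K$.

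For arbitrary $\mathbf u$ and $\mathbf v$, subtracting $\log\|A(\mathbf u,\mathbf v)\|$ from every coordinate of $\mathbf u-\mathbf v$ gives a point of $\mathcal K$. Therefore

$$
\|A(\mathbf u,\mathbf v)\|\ge t\,e^{\mathbf w^T(\mathbf u-\mathbf v)} .
$$

Let $\mathcal J$ be the support of $\mathbf w$. Letting $u_j\to-\infty$ and $v_j\to+\infty$ for $j\notin\mathcal J$ proves (6) for $C_{\mathcal J\mathcal J}$. The transposed case follows from $\|PB^TQ^{-1}\|=\|Q^{-1}BP\|$. □

Next we solve an optimization problem over symmetric PSD matrices and round its solution with a Gaussian vector, in the manner familiar from [9].

**Lemma 4.2** *Let a real matrix $B$ satisfy (6), where $t>0$ and the weights $w_j$ are positive with sum 1. Then there is a complex vector $\mathbf a$ such that $\mathbf a$ and $\mathbf b=B\mathbf a$ have no zero entry, $\sigma(\mathbf a,\mathbf b)=1$, and*

$$
\sum_jw_j\log\frac{|a_j||b_j|}{w_j}\ge\log\frac{t^2}7. \tag{7}
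$$

*Proof* The matrix $B$ has no zero row, as otherwise (6) would fail when the corresponding $P_{jj}$ is large. For a real symmetric PSD matrix $X$, put $\xi_j=X_{jj}$ and $\eta_j=(BXB^T)_{jj}$. On the nonempty set where all $\eta_j$ are positive, consider

$$
G(X)=\sum_jw_j\log\eta_j-s(X),\qquad s(X)=\sum_j\xi_j^{3/2}\eta_j^{-1/2}.
$$

We have $\sum_j\eta_j\le\|B\|^2\operatorname{tr}X$, and Hölder's inequality gives $\operatorname{tr}X\le s(X)^{2/3}(\sum_j\eta_j)^{1/3}$. Hence $s(X)\ge\operatorname{tr}X/\|B\|$, so $G(X)\to-\infty$ as $\operatorname{tr}X\to\infty$. On bounded sets, $G(X)\to-\infty$ if some $\eta_j\to0$. Thus $G$ has a maximizer, which we now denote by $X$.

Since $G(\tau X)=G(X)+\log\tau-(\tau-1)s(X)$ is largest at $\tau=1$, we have $s(X)=1$. For every real vector $\mathbf z$, the right derivative of $G(X+\tau\mathbf z\mathbf z^T)$ at $\tau=0$ is nonpositive, that is,

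$$
\sum_j\left(\frac{w_j}{\eta_j}+\frac12\Big(\frac{\xi_j}{\eta_j}\Big)^{3/2}\right)(B\mathbf z)_j^2\le\frac32\sum_j\Big(\frac{\xi_j}{\eta_j}\Big)^{1/2}z_j^2 .
$$

So $\|PBQ^{-1}\|\le1$ for $P_{jj}^2=w_j/\eta_j$ and $Q_{jj}^2=\frac32(\xi_j/\eta_j)^{1/2}+\varepsilon$, where $\varepsilon>0$. Apply (6) and let $\varepsilon\to0$. We find that all $\xi_j$ are positive and

$$
\sum_jw_j\log\frac{\sqrt{\xi_j\eta_j}}{w_j}\ge\log\frac{2t^2}3. \tag{8}
$$

Let $\mathbf g$ have independent standard complex Gaussian entries, and put $\mathbf a=X^{1/2}\mathbf g$ and $\mathbf b=B\mathbf a$. For fixed $j$, the variables $\phi=a_j/\sqrt{\xi_j}$ and $\psi=b_j/\sqrt{\eta_j}$ are standard complex Gaussians, so their squared moduli are exponentially distributed with mean 1. Consequently,

$$
\mathbb E\log|\phi\psi|=-\gamma_0,\qquad \mathbb E|\psi|^p=\Gamma(1+p/2)\quad(p>-2),
$$

where $\gamma_0=0.577\ldots$ is Euler's constant. Let $r=|\mathbb E\,\phi\bar\psi|^2\in[0,1]$. Conditionally on $\psi$, the variable $\phi$ is complex Gaussian with variance $1-r$ and a mean of modulus $\sqrt r\,|\psi|$. This gives

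$$
\mathbb E\frac{|\phi|^2}{|\psi|}=\sqrt\pi\Big(\frac r2+1-r\Big)\le\sqrt\pi,
$$

$$
\mathbb E\frac{|\phi|^4}{|\psi|}=\sqrt\pi\Big(\frac{3r^2}4+2r(1-r)+2(1-r)^2\Big)\le2\sqrt\pi .
$$

By the Cauchy–Schwarz inequality, $\mathbb E(|\phi|^3/|\psi|)\le\sqrt{2\pi}$. Thus $\mathbb E\,\sigma(\mathbf a,\mathbf b)\le\sqrt{2\pi}\,s(X)=\sqrt{2\pi}$. Now (8) and Jensen's inequality yield

$$
\mathbb E\left[\sum_jw_j\log\frac{|a_j||b_j|}{w_j}-\log\sigma(\mathbf a,\mathbf b)\right]\ge\log\frac{2t^2}{3e^{\gamma_0}\sqrt{2\pi}}>\log\frac{t^2}7 .
$$

Almost surely, no entry of $\mathbf a$ or $\mathbf b$ vanishes. Choose such an outcome for which the bracket is at least $\log(t^2/7)$. The bracket is unchanged when $\mathbf a$ is multiplied by a positive number, so we can normalize the cost to 1. □

### 4.2 A Fixed-Point Argument

We use the Leray–Schauder theorem in the following form [8, Theorem 11.3]: a continuous map $T:\mathbb R^n\to\mathbb R^n$ has a fixed point if the solutions of $\mathbf p=\tau T(\mathbf p)$ with $\tau\in[0,1]$ form a bounded set.

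**Lemma 4.3** *Let $C$ be $R$-regular, let $\mathbf a,\mathbf a'\in\mathbb C^n$, and put $\mathbf b=C\mathbf a$ and $\mathbf b'=C^T\mathbf a'$. If $\sigma(\mathbf a,\mathbf b)\le1$ and $\sigma(\mathbf a',\mathbf b')\le1$, then*

$$
\max\big\{|\mathbf a|^T|\mathbf b'|,\ |\mathbf b|^T|\mathbf a'|\big\}\le\sqrt{12\pi}\,R .
$$

*Proof* By Lemma 2.2, we may exchange $(C,\mathbf a)$ with $(C^T,\mathbf a')$. So assume that $|\mathbf a|^T|\mathbf b'|\ge|\mathbf b|^T|\mathbf a'|$.

*Step 1: a real vector with prescribed signs.* For $\mathbf s\in\{-1,1\}^n$, let

$$
T(\mathbf p)=\mathbf s\circ\Big(2|\mathbf a|+\tfrac12\big(|C\mathbf p|-|\mathbf b|\big)_+\Big).
$$

If $\mathbf p=\tau T(\mathbf p)$ with $\tau\in[0,1]$, then $|\mathbf p|\le2|\mathbf a|+\frac12|C\mathbf p|$. By (3), $\|C\mathbf p\|\le2R\|\mathbf a\|$, and hence $\|\mathbf p\|\le(2+R)\|\mathbf a\|$. Therefore $T$ has a fixed point $\mathbf p$. With $\mathbf q=C\mathbf p$ and $\mathbf r=(|\mathbf q|-|\mathbf b|)_+$, it satisfies

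$$
\mathbf p=\mathbf s\circ\big(2|\mathbf a|+\tfrac12\mathbf r\big). \tag{9}
$$

*Step 2: a bound in terms of the cost.* We claim that for every $\mathbf s$ and every such fixed point,

$$
\|\mathbf q\|^2\le\frac{72}\pi R^2. \tag{10}
$$

Let $\zeta$ be uniformly distributed on the complex unit disc. Put $\tilde{\mathbf a}=\operatorname{Re}(\zeta\mathbf a)$ and $\tilde{\mathbf b}=\operatorname{Re}(\zeta\mathbf b)=C\tilde{\mathbf a}$. Since $\mathbb E\tilde{\mathbf b}=\mathbf 0$, applying (3) to $\mathbf p+\tilde{\mathbf a}$ gives

$$
\|\mathbf q\|^2\le\mathbb E\|\mathbf q+\tilde{\mathbf b}\|^2\le R^2\sum_j\mathbb E\Big(|p_j+\tilde a_j|-\tfrac12|q_j+\tilde b_j|\Big)_+^2. \tag{11}
$$

Let $c_j$ be the point of $[-|b_j|,|b_j|]$ nearest to $q_j$. Since $|\tilde b_j|\le|b_j|$, we have $|q_j+\tilde b_j|=r_j+|c_j+\tilde b_j|$. By (9), $|p_j+\tilde a_j|\le3|a_j|+\frac12r_j$. The terms containing $r_j$ cancel, leaving

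$$
|p_j+\tilde a_j|-\tfrac12|q_j+\tilde b_j|\le3|a_j|-\tfrac12|c_j+\tilde b_j| .
$$

If $a_j=0$, then the $j$th term in (11) vanishes. Otherwise $b_j\ne0$, and $\tilde b_j$ has a density bounded by $2/(\pi|b_j|)$. As $c_j$ does not depend on $\zeta$, the $j$th term is at most

$$
\frac2{\pi|b_j|}\int_{-\infty}^\infty\Big(3|a_j|-\tfrac12|\tau|\Big)_+^2d\tau=\frac{72}\pi\,\frac{|a_j|^3}{|b_j|}.
$$

Summation proves (10).

*Step 3: pairing with $\mathbf a'$ and $\mathbf b'$.* For $\theta\in[0,2\pi]$, let $\mathbf u=\operatorname{Re}(e^{i\theta}\mathbf a')$ and $\mathbf v=\operatorname{Re}(e^{i\theta}\mathbf b')=C^T\mathbf u$. Choose $\mathbf s$ with $\mathbf s\circ\mathbf v=|\mathbf v|$, and take $\mathbf p,\mathbf q,\mathbf r$ from Step 1. Then

$$
2|\mathbf a|^T|\mathbf v|+\tfrac12\mathbf r^T|\mathbf v|=\mathbf p^T\mathbf v=\mathbf q^T\mathbf u\le|\mathbf b|^T|\mathbf u|+\mathbf r^T|\mathbf u| .
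$$

Using $\|\mathbf r\|\le\|\mathbf q\|$, $|\mathbf u|\le|\mathbf a'|$ and (10), we obtain

$$
2|\mathbf a|^T|\mathbf v|-|\mathbf b|^T|\mathbf u|\le R\sqrt{\frac{72}\pi}\ \Big\|\big(|\mathbf a'|-\tfrac12|\mathbf v|\big)_+\Big\|. \tag{12}
$$

This inequality no longer involves the fixed point, and we average it over $\theta$. The mean of its left-hand side is

$$
\frac2\pi\big(2|\mathbf a|^T|\mathbf b'|-|\mathbf b|^T|\mathbf a'|\big)\ge\frac2\pi|\mathbf a|^T|\mathbf b'| .
$$

The variable $|v_j|$ is distributed as $|b_j'|\sin(\pi\tau/2)$, with $\tau$ uniform on $[0,1]$. Since $\sin(\pi\tau/2)\ge\tau$, for $a'_j\neq0$ we have

$$
\mathbb E\big(|a_j'|-\tfrac12|v_j|\big)_+^2\le\int_0^\infty\big(|a_j'|-\tfrac12|b_j'|\tau\big)_+^2d\tau=\frac23\,\frac{|a_j'|^3}{|b_j'|}.
$$

So the mean of the right-hand side of (12) is at most $R\sqrt{48/\pi}$. Hence $|\mathbf a|^T|\mathbf b'|\le\frac\pi2R\sqrt{48/\pi}=\sqrt{12\pi}\,R$. □

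### 4.3 The Main Results

**Theorem 4.1** *Let $M\in\mathcal P_*(\kappa)$, and let $C$ be its Cayley transform. There is a positive diagonal matrix $D$ such that*

$$
\|DCD^{-1}\|\le\sqrt{86}\,(1+4\kappa)^{1/4}.
$$

*Proof* We may assume that $t=t(C)>0$. Take $\mathcal J$ and the weights $w_j$ from Lemma 4.1. Apply Lemma 4.2 to $C_{\mathcal J\mathcal J}$ and to its transpose, and extend the resulting vectors by zeros to $\mathbf a,\mathbf a'\in\mathbb C^n$. With $\mathbf b=C\mathbf a$ and $\mathbf b'=C^T\mathbf a'$, both costs are still 1. By concavity of the logarithm and (7),

$$
\log\big(|\mathbf a|^T|\mathbf b'|\big)+\log\big(|\mathbf b|^T|\mathbf a'|\big)\ge\sum_{j\in\mathcal J}w_j\log\frac{|a_j||b_j'|\,|b_j||a_j'|}{w_j^2}\ge2\log\frac{t^2}7 .
$$

Lemmas 2.1 and 4.3 now give $t^2\le14\sqrt{12\pi}\,\sqrt K<86\sqrt K$. Since the last inequality is strict, a suitable $D$ exists. □

The Newton system of an IPA is uniquely solvable because $M+Z$ is nonsingular for every positive diagonal $Z$ [13, Lemma 4.1]. The next theorem extends this fact to complex $Z$. In the terminology of [1], it says that $\det(M+Z)$ is a sector-stable polynomial in the diagonal entries of $Z$.

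**Theorem 4.2** *Let $M\in\mathcal P_*(\kappa)$, and let $Z$ be a complex diagonal matrix whose diagonal entries are nonzero and satisfy $|\arg Z_{jj}|\le\frac15(1+4\kappa)^{-1/4}$. Then $M+Z$ is nonsingular.*

*Proof* Multiplying $M+Z$ on both sides by $\operatorname{diag}(|Z_{jj}|^{-1/2})$, we may assume that $Z_{jj}=e^{i\varphi_j}$ with $|\varphi_j|\le\frac15K^{-1/4}$. Suppose that $M\mathbf x=-Z\mathbf x$. Put $\mathbf a=\mathbf x+M\mathbf x$ and $\mathbf b=C\mathbf a=\mathbf x-M\mathbf x$. Then $a_j=(1-e^{i\varphi_j})x_j$ and $b_j=(1+e^{i\varphi_j})x_j$. By convexity of the tangent on $[0,0.1]$,

$$
|a_j|=\tan(|\varphi_j|/2)\,|b_j|\le\tan(0.1)\,K^{-1/4}|b_j| .
$$

With $D$ from Theorem 4.1, we get

$$
\|D\mathbf b\|\le\sqrt{86}\,K^{1/4}\|D\mathbf a\|\le\sqrt{86}\,\tan(0.1)\,\|D\mathbf b\|\le0.94\,\|D\mathbf b\| .
$$

Hence $\mathbf b=\mathbf 0$, and so $\mathbf x=\mathbf 0$. □

**Theorem 4.3** *For every $n\ge1$ and $\kappa\ge0$, the angle $\alpha_n(\kappa)$ satisfies (1).*

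*Proof* The lower bound follows from Theorem 2.1 and from Theorem 4.2 with $Z=-\lambda I$.

For the upper bound, let $m=\min\{n,\lfloor\pi K^{1/4}/2\rfloor\}$. If $m\le2$, then the right-hand side of (1) is at least $\pi$, and there is nothing to prove. If $m\ge3$, then by Lemma 3.2 the $n\times n$ matrix $\operatorname{diag}(M_m,I)$ belongs to $\mathcal P_*(\kappa)$ and has an eigenvalue at angle $2\pi/m$. This settles the case $m=n$. Otherwise $m\ge\frac34\cdot\frac\pi2K^{1/4}$, so $2\pi/m\le\frac{16}3K^{-1/4}$. □

The exponent in Theorem 4.1 is also best possible, because the Cayley transform of $M_n$ has an eigenvalue of modulus $\cot(\pi/n)$.

**Corollary 4.1** *Let $\lambda\neq0$ be an eigenvalue of a sufficient matrix $M$, and let $P,Q$ be diagonal matrices with $P_{jj}Q_{jj}>0$ for all $j$. Then*

$$
1+4\widehat\kappa(PMQ)\ge\big(5\alpha(\lambda)\big)^{-4}.
$$

*In particular, for $n\ge3$,*

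$$
\Big(\frac n{10\pi}\Big)^4\le1+4\inf_{P,Q}\widehat\kappa(PM_nQ)\le1+4\widehat\kappa(M_n)\le\Big(\frac{2n}\pi\Big)^4 .
$$

*Proof* The matrix $PMQ$ is sufficient [13], and $PMQ-\lambda PQ$ is singular. Apply Theorem 4.2 with $Z=-\lambda PQ$. For $M_n$, use Lemma 3.2. □

Theorem 4.1 also has a direct meaning for Newton directions. At a point $\mathbf u,\mathbf v>\mathbf 0$, consider the system

$$
-M\Delta\mathbf u+\Delta\mathbf v=\mathbf 0,\qquad\mathbf v\circ\Delta\mathbf u+\mathbf u\circ\Delta\mathbf v=\sqrt{\mathbf u\circ\mathbf v}\circ\mathbf h .
$$

Let $W=\operatorname{diag}(\sqrt{u_j/v_j})$, and let $\mathbf x=W^{-1}\Delta\mathbf u$ and $\mathbf y=W\Delta\mathbf v$ be the scaled directions. The classical estimate is $\|\mathbf x\|^2+\|\mathbf y\|^2\le(1+2\kappa)\|\mathbf h\|^2$, see [13].

**Corollary 4.2** *Let $M\in\mathcal P_*(\kappa)$ and $\mathbf u,\mathbf v>\mathbf 0$. There is a positive diagonal matrix $D$, depending on $M$, $\mathbf u$ and $\mathbf v$, such that for every $\mathbf h$,*

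$$
\|D\mathbf x\|^2+\|D\mathbf y\|^2\le44\sqrt{1+4\kappa}\ \|D\mathbf h\|^2 .
$$

*Proof* We have $\mathbf x+\mathbf y=\mathbf h$ and $\mathbf y=WMW\mathbf x$. Thus $\mathbf x-\mathbf y=C\mathbf h$, where $C$ is the Cayley transform of $WMW\in\mathcal P_*(\kappa)$. Use Theorem 4.1 and the parallelogram law. □

## 5 Spectral Tests for Small Handicap

The constants in Sect. 4 make its bounds useful mainly for very large $\kappa$. Here we give two elementary inequalities suited to the opposite range. Both come from substituting real parts of an eigenvector into (2).

Let $M\mathbf z=\lambda\mathbf z$ with $\|\mathbf z\|=1$ and $\operatorname{Re}\lambda<0$, and write $\alpha=\alpha(\lambda)$. After multiplying $M$ by a positive number, we may assume that $|\lambda|=1$. Put $h_j=\lambda z_j^2$, so that $\sum_j|h_j|=1$. For $\mathbf x=\sqrt2\operatorname{Re}(e^{i\theta/2}\mathbf z)$, we have

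$$
p_j(\theta):=x_j(M\mathbf x)_j=\operatorname{Re}(e^{i\theta}h_j)-|h_j|\cos\alpha. \tag{13}
$$

**Theorem 5.1** *If $M\in\mathcal P_*(\kappa)$ has an eigenvalue $\lambda$ with negative real part, and $\alpha=\alpha(\lambda)$, then*

$$
4\kappa\,(\tan\alpha-\alpha)\ge\pi .
$$

*Proof* By (13), the mean of $\sum_jp_j(\theta)$ over $\theta\in[0,2\pi]$ is $-\cos\alpha$. The mean of $\sum_jp_j(\theta)_+$ is

$$
\frac1{2\pi}\int_{-\alpha}^{\alpha}(\cos\theta-\cos\alpha)\,d\theta=\frac{\sin\alpha-\alpha\cos\alpha}\pi .
$$

Average (2) and divide by $\cos\alpha$. □

As $\alpha\to0$, this test gives only the order $\alpha^{-3}$ for the handicap, which is why the longer argument of Sect. 4 is needed.

The *width* of a convex polygon is the least distance between two parallel lines enclosing it. Let $\omega_n$ be the supremum of the ratio of width to perimeter over convex polygons with at most $n$ sides. It is known [2] that for $n\ge3$,

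$$
\omega_n\le\frac1{2n}\cot\frac\pi{2n},
$$

with equality if $n$ is not a power of two.

**Theorem 5.2** *Let $n\ge3$. Every eigenvalue $\lambda$ of an $n\times n$ $\mathcal P_*(\kappa)$-matrix satisfies*

$$
-\operatorname{Re}\lambda\le4\omega_n\,\kappa\,|\lambda| ,
$$

*and the constant $4\omega_n$ is best possible. More precisely, $\alpha_n(\kappa)=\frac\pi2-4\omega_n\kappa+o(\kappa)$ as $\kappa\to0$. If $n$ is not a power of two, then $4\omega_n=\frac2n\cot\frac\pi{2n}$.*

*Proof* We may assume that $\operatorname{Re}\lambda<0$ and use the notation of (13). Let $\mu=\sum_jh_j$ and $d_j=h_j-|h_j|\mu$, so that $\sum_jd_j=0$. Write $h_j=|h_j|\zeta_j$ with $|\zeta_j|=1$. Then

$$
\sum_j|d_j|\le\Big(\sum_j|h_j|\,|\zeta_j-\mu|^2\Big)^{1/2}=\sqrt{1-|\mu|^2}\le1 .
$$

Ordered by argument, the nonzero $d_j$ are the sides of a possibly degenerate convex polygon of perimeter at most 1. The sum $\sum_j|\operatorname{Re}(e^{i\theta}d_j)|$ is twice the length of its projection in the direction $e^{-i\theta}$. Hence this sum is at most $2\omega_n$ for some $\theta$.

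Adding $\pi$ to $\theta$ if necessary, we also have $\operatorname{Re}(e^{i\theta}\mu)\le0$. Put $\tau=\cos\alpha-\operatorname{Re}(e^{i\theta}\mu)\ge\cos\alpha$. Then $p_j(\theta)=\operatorname{Re}(e^{i\theta}d_j)-\tau|h_j|$, so

$$
\sum_jp_j(\theta)=-\tau,\qquad\sum_jp_j(\theta)_+\le\sum_j\big(\operatorname{Re}(e^{i\theta}d_j)\big)_+\le\omega_n .
$$

Now (2) gives $\cos\alpha\le\tau\le4\kappa\omega_n$, which is the stated inequality.

For sharpness, take a convex polygon with at most $n$ sides, perimeter 2 and width $2\omega>0$. Let $d_1,\dots,d_n\in\mathbb C$ be its sides, padded with zeros. Choose $\mathbf z=\mathbf u+i\mathbf v$ with $z_j^2=d_j$. Since $\sum_jz_j^2=0$ and $\sum_j|z_j|^2=2$, the real vectors $\mathbf u$ and $\mathbf v$ are orthonormal. For $0<\varepsilon<\omega^2/16$, let

$$
\Pi=\mathbf u\mathbf u^T+\mathbf v\mathbf v^T,\qquad J=\mathbf u\mathbf v^T-\mathbf v\mathbf u^T,\qquad A_\varepsilon=J-\varepsilon\Pi+(I-\Pi).
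$$

Then $A_\varepsilon\mathbf z=(i-\varepsilon)\mathbf z$ and $\mathbf x^TA_\varepsilon\mathbf x=\|\mathbf x-\Pi\mathbf x\|^2-\varepsilon\|\Pi\mathbf x\|^2$.

In (2), it suffices to consider vectors for which this form is negative. We may normalize them so that $\Pi\mathbf x=\operatorname{Re}(e^{i\theta}\mathbf z)$ for some $\theta$. Then

$$
\mathbf x^TA_\varepsilon\mathbf x\ge-\varepsilon,\qquad\|\mathbf x-\Pi\mathbf x\|\le\sqrt\varepsilon,\qquad\|A_\varepsilon\mathbf x-J\Pi\mathbf x\|\le2\sqrt\varepsilon .
$$

The entries of $(\Pi\mathbf x)\circ(J\Pi\mathbf x)$ are $-\frac12\operatorname{Im}(e^{2i\theta}d_j)$, so their positive parts add up to at least $\omega$. By the Cauchy–Schwarz inequality and $\|\mathbf x\|\le\sqrt2$, this vector differs from $\mathbf x\circ A_\varepsilon\mathbf x$ by at most $4\sqrt\varepsilon$ in the 1-norm. Therefore $A_\varepsilon\in\mathcal P_*(\kappa_\varepsilon)$, where

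$$
4\kappa_\varepsilon=\frac\varepsilon{\omega-4\sqrt\varepsilon},\qquad\text{while}\qquad\cos\alpha(i-\varepsilon)=\frac\varepsilon{\sqrt{1+\varepsilon^2}} .
$$

As $\varepsilon\to0$, the number $\kappa_\varepsilon$ takes every small positive value. Hence $\liminf_{\kappa\to0}\cos\alpha_n(\kappa)/\kappa\ge4\omega$. Since $\omega$ can be arbitrarily close to $\omega_n$, the proof is complete. □

## 6 Conclusion

We determined the eigenvalue-free sector of the $n\times n$ $\mathcal P_*(\kappa)$-matrices up to absolute constant factors, for all $n$ and $\kappa$. Kellogg's bound has the right order when $n$ is at most of order $(1+\kappa)^{1/4}$. For larger $n$, the handicap alone fixes the order of the angle. The matrices $M_n$ may be a useful addition to the benchmark of [6], since their handicap is known up to a constant factor, even after the best rescaling.

Several questions remain. The constants $1/5$ and $6$ in (1) were not optimized, and we do not know whether $\kappa^{1/4}\inf_n\alpha_n(\kappa)$ has a limit as $\kappa\to\infty$. It would also be interesting to describe which whole spectra are possible for a given handicap. Finally, the weights in Corollary 4.2 depend on the iterate, and we have no control over how they change along the central path. The corollary therefore does not by itself improve the iteration bound of [14].

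## References

1. Alimohammadi, Y., Anari, N., Shiragur, K., Vuong, T.-D.: Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. In: Proceedings of STOC 2021, pp. 433–446 (2021)
2. Audet, C., Hansen, P., Messine, F.: Isoperimetric polygons of maximum width. Discrete Comput. Geom. **41**, 45–60 (2009)
3. Cottle, R.W., Pang, J.-S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114**, 231–249 (1989)
4. de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix. Math. Program. **129**, 383–402 (2011)
5. Doyle, J.: Analysis of feedback systems with structured uncertainties. IEE Proc. D **129**, 242–250 (1982)
6. E.-Nagy, M., Illés, T., Povh, J., Varga, A., Žerovnik, J.: Sufficient matrices: properties, generating and testing. J. Optim. Theory Appl. (2023). https://doi.org/10.1007/s10957-023-02280-7
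7. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
8. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
9. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42**, 1115–1145 (1995)
10. Hansen, T.D., Ibsen-Jensen, R.: The complexity of interior point methods for solving discounted turn-based stochastic games. arXiv:1304.1888 (2013)
11. Jurdziński, M., Savani, R.: A simple P-matrix linear complementarity problem for discounted games. In: Logic and Theory of Algorithms, Lecture Notes in Computer Science, vol. 5028, pp. 283–293. Springer, Berlin (2008)
12. Kellogg, R.B.: On complex eigenvalues of M and P matrices. Numer. Math. **19**, 170–175 (1972)
13. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
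14. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
15. Rump, S.M.: On P-matrices. Linear Algebra Appl. **363**, 237–250 (2003)
16. Sezginer, R.S., Overton, M.L.: The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. IEEE Trans. Autom. Control **35**, 229–230 (1990)
17. Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
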